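# Programming Cellular Automata Based on Non-solvable Groups to Evaluate Boolean Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moore and Pnin showed that the cellular automaton (CA) whose rule is multiplication in a finite group can be predicted in $\mathbf{ACC}^1$ if the group is solvable, and in $\mathbf{ACC}^0$ if it is nilpotent. They conjectured that prediction is **P**-complete for non-solvable groups such as $A_5$.

We show that for every finite non-solvable group, prediction is **P**-complete under **P**-uniform projections. If the group has a minimal simple section other than $\mathrm{PSL}_2(27)$, as $A_5$ does, it is also **P**-complete under logspace-uniform $\mathbf{NC}^2$ reductions and under logspace Turing reductions. If $\mathrm{PSL}_3(2)$ is a section, logspace many-one reductions suffice.

We also show that prediction is $\mathbf{Mod}_p\mathbf{L}$-hard, for some prime $p$, for every finite non-nilpotent group. For $S_3$ it is $\mathbf{Mod}_3\mathbf{L}$-complete.

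## 1 Introduction

Every finite group $G$ defines a cellular automaton, in which each site becomes the product of its two predecessors. The light-cone below an initial row is

$$
\begin{array}{c}
a_0\qquad\quad a_1\qquad\quad a_2\qquad\quad a_3\\
a_0a_1\qquad a_1a_2\qquad a_2a_3\\
a_0a_1^2a_2\qquad a_1a_2^2a_3\\
a_0a_1^2a_2a_1a_2^2a_3
\end{array}
$$

and the prediction problem asks for the element at the bottom.

Moore [10] first conjectured that this problem is in **NC** for every $G$. Moore and Pnin [11] proved that it is in $\mathbf{ACC}^1$ when $G$ is solvable and in $\mathbf{ACC}^0$ when $G$ is nilpotent. They conjectured that it is **P**-complete when $G$ is not solvable.

Their evidence came from circuits. Commutators in a non-solvable group can act as AND gates [1, 9], and Beaudry, McKenzie, Péladeau and Thérien [2] proved that evaluating circuits over such a group is **P**-complete. That work has since been extended to loops [12] and to much larger classes of algebras [7]. However, these results let the reduction choose the wiring of the circuit. In a CA the wiring is fixed, and only the top row can be chosen. A group CA also has no obvious wires, since a change at one site spreads both ways at the speed of light. To our knowledge, **P**-hardness was not known for any group.

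We show that these CAs can nevertheless be programmed. A block of sites serves as a register, and the sites to its right feed it instructions. We keep the register in states that return to themselves after polynomially many steps, so we can undo a step by waiting. This gives us commutators of instructions, and with them we read and write single sites.

The main result, theorem 2, proves the conjecture for all non-solvable groups under **P**-uniform projections. It gives uniform $\mathbf{NC}^2$ reductions unless the only minimal simple section of the group is $\mathrm{PSL}_2(27)$. Under logspace many-one reductions, the convention of [11], we prove the conjecture only for groups with $\mathrm{PSL}_3(2)$ as a section. On the way, theorem 1 gives a hardness result for all non-nilpotent groups. Under standard non-uniform complexity assumptions, these turn both upper bounds of [11] for groups into exact characterizations.

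## 2 Definitions

All groups are finite and fixed. We write $g^y=y^{-1}gy$. An *involution* is an element of order 2, and a *four-group* is a copy of $\mathbb Z_2^2$. Permutations act on the right, so products of them are read from left to right.

The problem $\mathrm{PRED}(G)$ is the following: given $a_0,\dots,a_t\in G$ and a set $S\subseteq G$, is the element at the bottom of the light-cone in $S$? Explicit simulation shows that it is in **P**.

A *section* of $G$ is a quotient of a subgroup. If $H$ is a section of $G$, then $\mathrm{PRED}(H)$ reduces to $\mathrm{PRED}(G)$ by replacing each symbol with a fixed pre-image, and $S$ with its full pre-image [11, lemma 2]. A *minimal simple group* is a non-Abelian simple group whose proper subgroups are solvable. Every non-solvable group has one as a section, namely a non-solvable section of least order.

A **P**-*uniform projection* to $\mathrm{PRED}(G)$ gives, for each input length $n$, a set $S$ and an initial row in which each site is constant or depends on a single input bit. Their description must be computable from $n$ in time polynomial in $n$. An $\mathbf{NC}^2$ *reduction* is a many-one reduction computed by logspace-uniform circuits of polynomial size and depth $\mathcal O(\log^2 n)$. Every language in **P** has logspace-uniform Boolean circuits of polynomial size [5].

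A language is in $\mathbf{Mod}_m\mathbf L$ if it consists of the inputs on which some non-deterministic logspace machine has a number of accepting paths not divisible by $m$. For prime $p$, the class $\mathbf{Mod}_p\mathbf L$ lies between **L** (logspace) and $\mathbf{NC}^2$, is closed under Boolean operations, and equals $\mathbf{Mod}_{p^r}\mathbf L$ [4].

We will often use Lucas' theorem: modulo a prime $p$, $\binom ni$ is the product of the binomial coefficients of the corresponding base-$p$ digits. In particular, it can be computed mod $p$ in logarithmic space.

## 3 Programming a finite register

Number the sites from right to left, so that the rule is

$$s_j(t+1)=s_j(t)\,s_{j-1}(t).\tag{1}$$

Sites $1,\dots,k$ form the *register*, and sites with smaller numbers are called *earlier*. The rest of the lattice affects the register only through the *controls* $g_t=s_0(t)$. By the usual duality between rows and columns of a permutive CA (see [13]), we can choose the controls freely.

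**Lemma 1.** *Any controls $g_0,\dots,g_{T-1}$ in a subgroup $K$ are produced by some initial values of the sites $0,-1,\dots,-T$. These values can be computed*

*(a) in polynomial time;*

*(b) in logspace with $\mathbf{Mod}_p\mathbf L$ oracles for the primes $p$ dividing $|A|$, and hence in $\mathbf{NC}^2$, if $K=A\rtimes\langle g\rangle$ with $A$ Abelian and $g$ of prime order;*

*(c) in logspace, if $K$ is the group of lower unitriangular $3\times3$ matrices over $\mathbb F_2$.*

**Proof.** Put $s_0(t)=g_t$ for $t<T$ and $s_0(t)=1$ afterwards. For $j\le0$ define

$$s_{j-1}(t)=s_j(t)^{-1}s_j(t+1).$$

This solves (1), and the required values take $\mathcal O(T^2)$ group operations.

In case (b), the images in $K/A$ obey an additive rule. Each is a sum of the images of the controls with signed binomial coefficients, so it can be found in logspace. Given these images, the $A$-components obey an additive rule whose coefficients vary in space and time, as in [11]. Write $A$ as a product of cyclic groups of prime-power order, and its endomorphisms as matrices of non-negative integers. Each coordinate of an $A$-component is then a number of paths in a logspace-constructible acyclic graph, taken modulo a prime power. The oracles determine this residue.

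In case (c), the two subdiagonal entries obey an additive rule. The corner entry obeys the same rule with an added term depending only on subdiagonal entries. So it is a binomial sum of logspace-computable terms. ∎

Define two kinds of permutations of $G^k$. The first is one step with trivial control,

$$X:(s_1,\dots,s_k)\mapsto(s_1,\ s_2s_1,\ \dots,\ s_ks_{k-1}).$$

The second, $[g]_j$, multiplies site $j$ on the right by $g$. One step with control $g$ is then $X[g]_1$.

A *program over $K$* is a word in $X$, $X^{-1}$ and the letters $[g]_1$ with $g\in K$. Every program multiplies each site on the right by an element that depends only on earlier sites.

A program is *short* if it has length polynomial in $k$ and can be printed in space $\mathcal O(\log k)$. The programs in the lemmas below are all short. Each is made by a bounded nesting of products and powers with polynomially many factors, whose exponents are computable in logspace. Throughout, put $e=1+\lceil\log_2k\rceil$.

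**Lemma 2.** *Let $A$ be an Abelian normal subgroup of $H$, of exponent $m$. If a program $Q$ over $H$ fixes the first $j$ sites of $s\in H^k$ modulo $A$, then $Q^{m^e}$ fixes them exactly.*

**Proof.** Discard the later sites. The states congruent to $s$ have the form $(u_is_i)_i$ with $u\in A^j$. Apply a letter both to this state and to $s$. The letter $[g]_1$ leaves $u$ unchanged, while $X$ replaces $u_i$ with $u_i\,(s_iu_{i-1}s_i^{-1})$.

In additive notation, $Q$ therefore acts on the congruence class of $s$ by $u\mapsto(1+\nu)u+b$, where $\nu$ is strictly triangular, so that $\nu^k=0$. Its $n$th power sends $0$ to

$$\sum_{i=1}^k\binom ni\nu^{i-1}b.$$

Take $n=m^e$. We have $\binom ni=\frac ni\binom{n-1}{i-1}$, and no prime divides $i\le k$ more than $e-1$ times. So every coefficient is divisible by $m$, and the sum vanishes. ∎

Let $N=|G|^{3e}$, which is polynomial in $k$. Call a state *tame* if $X^N$ fixes it. We will use two kinds of tame states.

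First, a state is tame if its values lie in a solvable subgroup of derived length at most 3. This follows by applying lemma 2 to each factor of the derived series in turn.

Second, let $Y=X^2$. With $s_0=s_{-1}=1$, we have

$$(sY)_j=s_j\,s_{j-1}^2\,s_{j-2}.\tag{2}$$

Call a state *interleaved* if its even sites lie in one elementary Abelian 2-subgroup and its odd sites lie in another. The square in (2) is then 1, so $Y$ acts as two independent additive CAs. By lemma 2, $Y^{2^e}$ fixes the state, which is therefore tame. This holds even when the two subgroups together generate a non-solvable group.

**Lemma 3.** *A program $W$ over $K$ can be converted in logspace into a sequence of at most $N|W|$ controls in $K$. These controls take $s$ to $sW$ whenever the run of $W$ on $s$ passes only through tame states.*

**Proof.** Replace $X$ with one trivial control, and $X^{-1}$ with $N-1$ trivial controls. Replace $[g]_1$ with $N-1$ trivial controls followed by $g$. ∎

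## 4 Reading and writing single sites

Say that a program *has front $\varphi$ at $j$* on a state if it multiplies site $j$ by $\varphi$ and changes no later site. Say that it *writes $\varphi$ at $j$* if it also changes no earlier site.

**Lemma 4.** *Consider programs over $H$ and states in $H^k$.*

*(a) If $Q$ has front $\varphi$ at $j$ on $sX^{-t}$, where $0\le t\le k-j$, then $X^{-t}QX^t$ has front $\varphi$ at $j+t$ on $s$.*

*(b) Let $\sigma\in H^{j-1}$, and let $\sigma'$ be its image under $Q$. Suppose that $Q$ has front $\varphi$ at $j$ on every state beginning with $\sigma$, and that $P$ writes $\mu$ at $j$ on every state beginning with $\sigma$ or $\sigma'$. Then $QPQ^{-1}P^{-1}$ writes $\varphi\mu\varphi^{-1}\mu^{-1}$ at $j$ on every state beginning with $\sigma$.*

**Proof.** Suppose two states agree after site $j$ and differ there by a right factor $\varphi$. Then their images under $X$ agree after site $j+1$ and differ there by the same factor. Iterating gives (a).

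In (b), the first $j-1$ sites pass through $\sigma',\sigma',\sigma,\sigma$. Site $j$ receives the four stated factors, and no later site changes. ∎

Part (a) is the analogue of a fact that Silva and Steinberg [14] proved for the closely related groups generated by Cayley machines: suitable conjugates of a letter change only an initial segment of the word.

**Lemma 5.** *Let $g\in H$ have prime order $\ell$. Suppose $M$ is a normal subgroup not containing $g$, and $H/M=A\rtimes\langle gM\rangle$, with $A$ Abelian of order prime to $\ell$. For each $j$ there is a short program over $\langle g\rangle$ which, on all of $H^k$, has front $g$ at $j$ and fixes the earlier sites modulo $M$. Its total exponent in $X$ is zero. If $\ell=2$ and $j$ is odd, it is a word in $Y^{\pm1}$ and $[g]_1$.*

**Proof.** Let $b_t=(-1)^{j-1-t}\binom{j-1}t \bmod \ell$, and put

$$W=\prod_{t=0}^{j-1}\bigl(X^{-t}[g]_1X^t\bigr)^{b_t}.$$

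Since $b_{j-1}=1$, lemma 4(a) shows that $W$ has front $g$ at $j$.

Now pass to the cyclic quotient of order $\ell$. Identify a state with a polynomial modulo $w^k$, where site $i$ is the coefficient of $w^{i-1}$. Then $X$ multiplies by $1+w$, so $W$ adds $\sum_tb_t(1+w)^t=w^{j-1}$. Thus in $H/M$ it fixes the first $j-1$ sites modulo $A$.

Let $m$ be the exponent of $A$, and raise $W$ to the power $m^{e(\ell-1)}$. By lemma 2 the result fixes those sites modulo $M$. The power is $1$ mod $\ell$, so the front is still $g$. Finally, if $\ell=2$ and $j$ is odd, then $b_t=0$ for odd $t$. ∎

When $M=1$ this program acts on $H^k$ exactly as $[g]_j$, and we use the same symbol for it.

Once we can write, we can read the values

$$y_{J,d}=(sX^{-d})_{J-d},\qquad 1\le d<J\le k,$$

which depend only on the sites before $J$. If $\varepsilon$ is a homomorphism from $H$ to an additive Abelian group, expanding $(1+w)^{-d}$ gives

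$$\varepsilon(y_{J,d})=\sum_{i<J}(-1)^{J-d-i}\binom{J-1-i}{d-1}\varepsilon(s_i).\tag{3}$$

**Lemma 6.** *Suppose short programs act on $H^k$ as $[g]_j$ for every $j$. Then a short program $Q_{J,d}$, made from these and $X^{\pm1}$, has front $g^yg^{-1}$ at $J$ on every state of $H^k$, where $y=y_{J,d}$. It fixes every state modulo the normal closure of $g$.*

**Proof.** Let $u=sX^{-1}$. The program $X^{-1}[g]_jX$ changes site $j$ from $u_ju_{j-1}$ to $u_jgu_{j-1}$, multiplies site $j+1$ by $g$, and changes nothing else. Therefore

$$R_j=X^{-1}[g]_jX\,[g]_{j+1}^{-1}[g]_j^{-1}$$

writes $g^{u_{j-1}}g^{-1}$ at $j$. (Omit the factor at $j+1$ if $j=k$.) Take $Q_{J,d}=X^{-(d-1)}R_{J-d+1}X^{d-1}$ and apply lemma 4(a). The last claim follows by setting $g=1$. ∎

## 5 CAs based on non-nilpotent groups

Call $H=A\rtimes\langle c\rangle$ a *Frobenius group of type $p$* if $A$ is a non-trivial elementary Abelian $p$-group, $c$ has prime order $\ell\ne p$, and $c$ commutes with no element of $A$ except 1. For instance, $S_3$ has type 3 and $A_4$ has type 2.

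**Lemma 7.** *In such a group, for any $i<J\le k$, a short program over $\langle c\rangle$ writes $s_i$ at $J$ on every $s\in A^k$. Its total exponent in $X$ is zero.*

**Proof.** Lemma 5 provides all the $[c]_j$. The map $\theta(y)=ycy^{-1}c^{-1}$ is an endomorphism of $A$ with trivial kernel, so $\theta^{n+1}$ is the identity for some constant $n\ge1$.

When the first $J-1$ sites lie in $A$, the program $Q_{J,d}$ for $g=c$ has front $\theta(y_{J,d}^{-1})$. By lemma 4(b), taking its commutator with $[c]_J$ a total of $n$ times gives a program that writes $y_{J,d}^{-1}$ at $J$. Its inverse writes $y_{J,d}$. Binomial inversion of (3) gives

$$s_i=\prod_{d=1}^{J-1}y_{J,d}^{\binom{d-1}{J-1-i}},$$

so a product of these programs, with exponents reduced mod $p$, writes $s_i$. ∎

We call this operation *adding site $i$ to site $J$*.

**Theorem 1.** *If $H$ is a Frobenius group of type $p$, then $\mathrm{PRED}(H)$ is $\mathbf{Mod}_p\mathbf L$-complete under logspace many-one reductions. If $G$ is any non-nilpotent group, then $\mathrm{PRED}(G)$ is $\mathbf{Mod}_p\mathbf L$-hard for some prime $p$, under reductions computable both in logspace and in $\mathbf{ACC}^0$.*

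**Proof.** The upper bound for $H$ follows from the argument of lemma 1(b), applied to the rule $ab$ in place of $a^{-1}b$.

For hardness, take the configuration graph of a clocked non-deterministic logspace machine. Its vertices can be numbered $1,\dots,k$ so that edges increase the number, and accepting computations correspond to paths from 1 to $k$. The presence of each edge depends on at most one input bit.

Put an element $a\ne1$ of $A$ at site 1, and 1 elsewhere. For $J=2,\dots,k$ in turn, add site $i$ to site $J$ for each edge $(i,J)$. Site $k$ ends with $a$ raised to the number of paths. All states lie in $H^k$ and are tame, so lemma 3 gives a sequence of controls in $\langle c\rangle$. Lemma 1(b), with trivial $A$, gives the initial row in logspace.

The controls for one addition form a block whose length is a multiple of $N$, because the total exponent in $X$ is zero. Replacing the block with trivial controls makes it act as the identity. So we can allot a block to every possible edge, and each control then depends on at most one input bit. Each initial site outside the register is a fixed linear combination of the controls mod $\ell$, which puts the reduction in $\mathbf{ACC}^0$.

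Finally, a non-nilpotent group contains a minimal non-nilpotent subgroup. By Schmidt's theorem [6, III.5], this has the form $P\rtimes C$, where $P$ is a $p$-group and $C$ is a cyclic $\ell$-group for another prime $\ell$. The subgroup of index $\ell$ in $C$ is central, and $C$ acts irreducibly and non-trivially on the Frattini quotient of $P$. Hence $G$ has a Frobenius section of type $p$. ∎

**Example 1.** The CA based on $S_3$ is $\mathbf{Mod}_3\mathbf L$-complete, and the CA based on $A_4$ is $\mathbf{Mod}_2\mathbf L$-complete.

## 6 Two ways to build a gate

For Boolean circuits we need a non-linear operation whose output can be used as an input again.

**Definition.** $G$ *simulates circuits over $K$* if a logspace algorithm, given a Boolean circuit, produces a program over $K$, a set $S\subseteq G$, and an initial register in which each site is constant or depends on one input bit. For every input, the run must pass only through tame states, and the last site must end in $S$ exactly when the circuit accepts.

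Our first gate runs the same program on two different kinds of tame state. On one kind it multiplies a site by $h_1h_2h_3=1$, and on the other by $a^3=a$.

**Lemma 8.** *Suppose $G$ contains a Frobenius group $E\rtimes\langle c\rangle$ of type 2, an involution $a\in E$, and a four-group $F=\{1,h_1,h_2,h_3\}$ such that each $ah_i$ has odd order. Then $G$ simulates circuits over $\langle F,c\rangle$.*

**Proof.** Use NOR gates, listed in topological order with the output last. Store a bit $x$ as $a^x$, and put the inputs at sites $2,4,6,\dots$. Between gates, all sites will lie in $\langle a\rangle$ and all odd sites will be 1.

Give each gate the next 14 sites $J-12,\dots,J+1$, where $J$ is odd. Initially site $J+1$ holds $a$ and the others hold 1. If the inputs of the gate are $x$ and $x'$, it is enough to write $a^{x\vee x'}$ at $J+1$.

*Setting flags.* Call the sites $J-2,J-4,\dots,J-12$ *flags*. Define bits $z_1,\dots,z_6$ by

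$$a^{z_d}=(sY^{-d})_{J-2d}.$$

By (2), $z_d$ is the bit at $J-2d$ plus a fixed linear combination of the bits at earlier flags. This system is triangular, so we can choose the flags as linear functions of $x,x'$ such that

$$(z_1,\dots,z_6)=(x,\ x,\ x',\ x',\ x\oplus x',\ x\oplus x').\tag{4}$$

Set them to these values with lemma 7. If $x=x'=0$, all flags remain 1. Let $\sigma$ be the resulting contents of the first $J-1$ sites.

*A program for one involution.* Fix $h=h_i$ and put $r=ah$. Since $r$ has odd order, lemma 5 applies with $M=1$ to the dihedral group $D=\langle r\rangle\rtimes\langle h\rangle$, which contains $a$. For odd $j$ it gives $[h]_j$ on $D^k$ as a word in $Y^{\pm1}$ and $[h]_1$. For $d\in\{1,3,5\}$ and $j=J-2d$, define

$$U_d=Y^{-d}\,\bigl(Y^{-1}[h]_jY\,[h]_{j+2}[h]_j\bigr)\,Y^d.$$

Let $s\in D^k$ begin with $\sigma$. Put $s'=sY^{-d}$, $u=s'Y^{-1}$, and $z=z_d=z_{d+1}$. The first $J-1$ sites of $u$ lie in $\langle a\rangle$. Both $s'_j$ and $u_{j-2}$ equal $a^z$, so (2) gives $u_j=1$.

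Now change $u_j$ to $h$ and apply $Y$. By (2), site $j$ becomes $ha^z$. Site $j+1$ is still $s'_{j+1}$, because $h^2=1$. Site $j+2$ becomes $s'_{j+2}h$, and all other sites agree with $s'$. The word in parentheses therefore changes only site $j$ of $s'$, from $a^z$ to $ha^zh=a^zr^{2z}$.

By lemma 4(a), $U_d$ has front $r^{2z_d}$ at $J$ on $s$. By lemma 4(b), its commutator $C_d$ with $[h]_J$ writes $r^{4z_d}$ at $J$. As integers, $z_1+z_3+z_5=2(x\vee x')$ by (4). Choose $n$ with $8n\equiv1$ modulo the order of $r$, and set

$$T_h=(C_1C_3C_5)^n[h]_J.$$

On every state of $D^k$ beginning with $\sigma$, this writes $r^{x\vee x'}h$ at $J$. That element is $h$ if $x\vee x'=0$, and $a$ if $x\vee x'=1$.

*Running the three programs.* Apply $T=T_{h_1}T_{h_2}T_{h_3}$.

If $x\vee x'=1$, each factor starts and ends in $\langle a\rangle^k$, stays within one dihedral group, and writes $a$ at $J$. So the run is tame, and $T$ writes $a^3=a$.

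If $x\vee x'=0$, the state lies in the set $I$ of interleaved states with even sites in $\langle a\rangle$ and odd sites in $F$. This set is a vector space over $\mathbb F_2$, on which $Y$ is linear and each $[h_i]_1$ is a translation. The word $T_{h_i}$ is made from these letters and has total exponent zero in $Y$, so it is a translation of $I$. The calculation above shows that it writes $h_i$ at $J$ on our starting state. Being a translation, it does so on all of $I$. The run visits only states in $I$ and their images under $X^{\pm1}$, so it is tame, and $T$ writes $h_1h_2h_3=1$.

*Cleaning up.* Site $J$ now holds $a^{x\vee x'}$. Add it to site $J+1$. Then, as in reversible computation [3], run $T$ again to clear site $J$, and repeat the first additions to clear the flags. All additions stay within $E\rtimes\langle c\rangle$, so they are tame too. ∎

**Example 2.** In $A_5$ take $a=(12)(34)$ and $c=(123)$. Let $E$ and $F$ be the four-groups fixing the points 5 and 4 respectively. The products of $a$ with $(12)(35)$, $(13)(25)$ and $(15)(23)$ have orders 3, 5 and 5. So $A_5$ simulates circuits over $\langle F,c\rangle\cong A_4$.

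Our second gate passes bits back and forth between two solvable subgroups.

**Lemma 9.** *Suppose $G$ has subgroups $H_1,H_2\cong S_4$ with a common Sylow 2-subgroup $V$, whose normal four-groups $M_1,M_2$ are different. Let $\tau_i$ be a transposition of $H_i$ outside $V$. Then $G$ simulates circuits over the dihedral group $\langle\tau_1,\tau_2\rangle$.*

**Proof.** We first work in one $H=H_i$, with $M=M_i$ and $\tau=\tau_i$. All states with values in $H$ are tame.

*Obtaining all controls from one.* Keep an element $v\in V$ of order 4 at site 1. We may label $H$ so that $v=(1234)$ and $\tau=(12)$. The program $X^{-1}[\tau]_1X[\tau]_1$ acts as $[\tau]_2$.

Suppose we have a program for $[\rho]_2$ on states with $s_1=v$, where $\rho$ is a conjugate of $\tau$ by a power of $v$. On such states, $P=X^{-1}[\rho]_2X$ acts as $[\rho^v]_2[\rho]_3$. Since $\rho^v\rho$ has order 3, $(P[\rho]_2)^3$ acts as $[\rho]_3$. Multiplying $P$ by this gives $[\rho^v]_2$.

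We thus obtain $(12)$, $(23)$ and $(34)$ at site 2, and so $[g]_2$ for every $g\in H$. Moreover, $X[v^{-1}]_2$ acts on the sites $2,3,\dots$ just as $X$ acts on a register. We now hide site 1 and renumber. Any program over $H$ can be run on the new register by replacing each letter with a bounded word over $\langle\tau\rangle$. The same hidden value $v$ serves for both $H_1$ and $H_2$.

*Writing even permutations.* Write a 3-cycle $c$ as a product of two transpositions. Since $H/M\cong S_3$, lemma 5 applies to each of them. The product of the two programs has front $c$ at $j$ and fixes the earlier sites modulo $M$. By lemma 2, its $4^e$th power acts as $[c]_j$ on $H^k$. Since 3-cycles generate $A_4$, we also have $[\mu]_j$ for every $\mu\in M$.

*Multiplying two parities.* Let $\varepsilon:H\to\{0,1\}$ be the parity, and let $\theta(\mu)=c\mu c^{-1}\mu^{-1}$, an automorphism of $M$. The program $Q_{J,d}$ for $g=c$ preserves the parity of every site. Its front $c^yc^{-1}$ lies in the coset $c^{\varepsilon(y)}M$, where $y=y_{J,d}$.

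By lemma 4(b), its commutator with $[\mu]_J$ writes $\theta(\mu)^{\varepsilon(y_{J,d})}$ at $J$. This value depends only on the parities of earlier sites, so lemma 4(b) applies again with $Q_{J,d'}$. Taking $\mu=\theta^{-2}(u)$, we get for any $u\in M$ a program that writes

$$u^{\varepsilon(y_{J,d})\,\varepsilon(y_{J,d'})}\tag{5}$$

at $J$.

*Addressing.* Suppose there are $n$ nodes, and let $B$ be the least power of 2 greater than $n$. Put node $l$ at site $l(B-1)$, and put 1 at all other sites. For $1\le\delta<B$, the base-$B$ digits of $\delta(B-1)-1$ are $\delta-1$ and $B-1-\delta$. One increases with $\delta$ and the other decreases. By Lucas' theorem,

$$\binom{\delta'(B-1)-1}{\delta(B-1)-1}$$

is therefore odd exactly when $\delta=\delta'$. So for $J=l(B-1)$ and $d=(l-l')(B-1)$, equation (3) says that $\varepsilon(y_{J,d})$ is the parity of node $l'$. Thus (5) can read any two nodes before node $l$.

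*The circuit.* Choose $u_1\in M_2\setminus M_1$ and $u_2\in M_1\setminus M_2$. Both lie in $V$, and $u_i$ is odd in $H_i$. Store each input bit $x$ in a node as $u_1^x$. Use NAND gates, and give each one two new nodes with initial values $1$ and $u_1$.

For a gate with inputs $x,x'$, apply (5) in $H_1$ to put $u_2^{xx'}$ in the first node. Then apply (5) in $H_2$, reading that node twice, to change the second node to $u_1^{1-xx'}$. Whenever we switch between $H_1$ and $H_2$, every site lies in $V$. So the whole run is tame. ∎

## 7 CAs based on non-solvable groups

Thompson [16] proved that every minimal simple group is among the following:

- $\mathrm{PSL}_2(2^n)$ with $n$ prime;
- the Suzuki groups $\mathrm{Sz}(2^n)$ with $n$ an odd prime;
- $\mathrm{PSL}_2(p)$ with $p>3$ prime;
- $\mathrm{PSL}_2(3^n)$ with $n$ an odd prime;
- $\mathrm{PSL}_3(3)$.

The facts about their subgroups that we state below can be found in [6, II.8] and [15].

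**Lemma 10.** *Every minimal simple group $G$ simulates circuits over some subgroup $K$. If $G\not\cong\mathrm{PSL}_2(27)$, we can take $K$ to be dihedral or a Frobenius group of type 2. In every case $G$ contains a Frobenius group of type 2.*

**Proof.** The last claim holds whenever lemma 8 or lemma 9 applies, since $S_4$ contains $A_4$. We check that one of them always does.

*Case 1: $\mathrm{PSL}_2(q)$ or $\mathrm{Sz}(q)$, with $q=2^n$.* Distinct Sylow 2-subgroups intersect trivially, and the centralizer of an involution is the Sylow 2-subgroup containing it. Two such subgroups $U,U'$ are normalized by a cyclic group of order $q-1$. Their centers are elementary Abelian of order $q$, and the cyclic group permutes the involutions of each center regularly.

Take $c$ of prime order in the cyclic group. Let $E=Z(U)$, let $a\in E$ be an involution, and let $F$ be a four-group in $Z(U')$. If $ah$ had even order for an involution $h\in F$, the involution in $\langle ah\rangle$ would commute with $a$ and $h$, and so lie in $U\cap U'$. Hence lemma 8 applies, and we can take $K=Z(U')\rtimes\langle c\rangle$.

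*Case 2: $\mathrm{PSL}_2(p)$ with $p\equiv\pm3\pmod 8$.* This group has no element of order 4, so every square has odd order. It contains a copy $E\rtimes\langle c\rangle$ of $A_4$, and $c$ is inverted by some involution $\tau$.

Put $F=E^\tau$, so that $K=\langle F,c\rangle$ is also a copy of $A_4$. For an involution $a\in E$, the involutions of $F$ are the elements $h=a^\rho$ with $\rho\in\{\tau,\tau c,\tau c^2\}$. Each $\rho$ is an involution, so $ah=(a\rho)^2$ has odd order. Lemma 8 applies.

*Case 3: $\mathrm{PSL}_2(p)$ with $p\equiv\pm1\pmod8$, or $\mathrm{PSL}_3(3)$.* Here the normalizer of every four-group is a copy of $S_4$. (In $\mathrm{PSL}_3(3)=\mathrm{SL}_3(3)$, diagonalize the four-group. Its normalizer consists of the monomial matrices of determinant 1.)

Let $H_1$ be the normalizer of a four-group $M_1$, and let $V$ be a Sylow 2-subgroup of $H_1$. Let $M_2$ be the other four-group in $V$, and $H_2$ its normalizer. Then $V\subset H_2$, and lemma 9 applies.

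*Case 4: $\mathrm{PSL}_2(q)$ with $q=3^n$, for odd $n\ge5$.* Since $q\equiv3\pmod4$, the triangular subgroup has odd order $q(q-1)/2$. So a matrix $g$ has odd order in $\mathrm{PSL}_2(q)$ whenever its discriminant $(\operatorname{tr}g)^2-4$ is a square in $\mathbb F_q$. Put

$$c=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad a_u=\begin{pmatrix}u&-1-u^2\\1&-u\end{pmatrix}.$$

Then $a_u^2=-1$, $ca_uc^{-1}=a_{u+1}$, and $a_ua_{u+1}=a_{u+2}$. So $E_u=\{1,a_u,a_{u+1},a_{u+2}\}$ is a four-group in $\mathrm{PSL}_2(q)$, and $\langle E_u,c\rangle\cong A_4$.

The matrix $a_0a_u$ has trace $-2-u^2$ and discriminant $u^2(u^2+1)$. We can therefore apply lemma 8 with $a=a_0$, $E=E_0$ and $F=E_u$, provided $f_i(u)=(u+i)^2+1$ is a square for $i=0,1,2$.

The $f_i$ are distinct irreducible monic quadratics. Let $\chi$ be the quadratic character. Then $\sum_u\chi(f_i(u))=-1$, and Weil's bound gives $|\sum_u\chi(f(u))|\le(\deg f-1)\sqrt q$ for non-constant square-free $f$ [8, theorems 5.48 and 5.41]. The number of suitable $u$ is thus

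$$\frac18\sum_u\prod_{i=0}^2\bigl(1+\chi(f_i(u))\bigr)\ \ge\ \frac{q-3-14\sqrt q}{8},$$

which is positive for $q\ge243$.

*Case 5: $\mathrm{PSL}_2(27)$.* Keep the notation and the discriminant test of case 4. An element of $\mathbb F_{27}^*$ is a square exactly when its norm to $\mathbb F_3$ is 1.

Let $u$ be a root of $f(w)=w^3-w-1$. The roots are $u$ and $u\pm1$, and each has norm 1, so $u^2-1=\lambda^2$ for some $\lambda\neq0$. If $\iota^2=-1$ in $\mathbb F_9$, the norm of $u^2+1$ is $f(\iota)f(-\iota)=-1$. Hence $-1-u^2$ is also a square.

The matrices $a_0,a_1,a_2$ anticommute, so $a=(a_0+a_1+ua_2)/\lambda$ has trace 0 and square $-1$. It defines an involution of $\mathrm{PSL}_2(27)$. The products $aa_0$ and $aa_1$ have discriminant $(-1-u^2)/\lambda^2$, and $aa_2$ has discriminant $1/\lambda^2$. So all three have odd order.

All involutions of the group are conjugate, so $a$ lies in a copy of $A_4$. Lemma 8 applies with $F=E_0$, and we take $K=G$. ∎

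**Theorem 2.** *Let $G$ be a finite non-solvable group.*

*(a) $\mathrm{PRED}(G)$ is **P**-complete under **P**-uniform projections.*

*(b) If $G$ has a minimal simple section other than $\mathrm{PSL}_2(27)$, then $\mathrm{PRED}(G)$ is **P**-complete under $\mathbf{NC}^2$ reductions, and under logspace Turing reductions.*

*(c) If $G$ has $\mathrm{PSL}_3(2)$ as a section, then $\mathrm{PRED}(G)$ is **P**-complete under logspace many-one reductions.*

**Proof.** We may replace $G$ with a minimal simple section, chosen in (b) and (c) as in the hypothesis. Take a language in **P** and its circuit for inputs of length $n$. Lemmas 10 and 3 give, in logspace, an initial register of some length $k$ and a sequence of $T$ controls in $K$. The controls depend on $n$ but not on the input bits.

Lemma 1 extends the register to an initial row that produces these controls. The light-cone below the sites $k,k-1,\dots,k-T$ ends at $s_k(T)$, which lies in $S$ exactly when the circuit accepts. Lemma 1(a) makes this a **P**-uniform projection, proving (a).

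In (b), the group $K$ is dihedral or Frobenius of type 2, so lemma 1(b) computes the row in $\mathbf{NC}^2$. It also computes it in logspace with $\mathbf{Mod}_p\mathbf L$ oracles, and by theorem 1 each of these oracles reduces in logspace to $\mathrm{PRED}(G)$. Indeed, $G$ contains a Frobenius group of type 2. An odd $p$ is needed only when $K$ is dihedral, and then the dihedral group of order $2p$ is a section of $K$. This gives the Turing reduction.

For (c), apply lemma 9 to $\mathrm{PSL}_3(2)$ as follows. Let $V$ be the group of upper unitriangular matrices. Let $H_1,H_2$ be the two maximal groups of block upper triangular matrices, each a copy of $S_4$. Let $\tau_1,\tau_2$ be the elementary matrices with an extra 1 in positions $(2,1)$ and $(3,2)$. They generate the lower unitriangular group, so lemma 1(c) computes the row in logspace. ∎

In particular, (b) covers $A_n$ and $S_n$ for $n\ge5$, and (c) covers them for $n\ge7$. The CA based on $A_5$ is thus in uniform **NC** if and only if $\mathbf P=\mathbf{NC}$.

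Combining theorems 1 and 2(a) with the upper bounds of [11] classifies all finite groups.

**Corollary.** *Let $\mathbf{ACC}^0$ and $\mathbf{NC}$ denote the non-uniform classes. If $\mathbf P\not\subseteq\mathbf{NC}$, then $\mathrm{PRED}(G)$ is in $\mathbf{NC}$ exactly when $G$ is solvable. If $\mathbf L\not\subseteq\mathbf{ACC}^0$, then it is in $\mathbf{ACC}^0$ exactly when $G$ is nilpotent.*

## 8 Conclusion

Moore and Pnin left open whether the periodic wiring of a group CA could make it easier to evaluate than a general circuit over the same group. For non-solvable groups we have shown that any Boolean circuit can be encoded in an initial row of polynomial length. The boundary for fast parallel prediction is therefore solvability, unless every problem in **P** has circuits of polynomial size and polylogarithmic depth.

Two questions about uniformity remain, and both concern the cost of computing the input-independent part of the row in lemma 1. For $A_5$ we compute it with a $\mathbf{Mod}_2\mathbf L$ oracle, and we do not know whether a logspace many-one reduction exists. For $\mathrm{PSL}_2(27)$ we have not found controls that lie in a solvable subgroup, so we have only the **P**-uniform reduction.

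It would also be interesting to extend the method to quasigroups. Their controls can still be chosen freely, but one would need a supply of states with short periods.
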